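# How Much Slack Do Partitioning Max-Affine Estimators Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning max-affine estimators for convex regression fit one hyperplane per cell of a precomputed partition, and require it to dominate the other hyperplanes on the samples of its cell up to a slack $V$. The slack was introduced to make these estimators analyzable. This paper shows that it is also necessary, and determines its exchange rate with accuracy. In every dimension $d\ge2$ and on every well-sampled, shape-regular partition with cells of radius $h$, the worst-case $\mathcal L_p$ approximation error has order $\min\{1,h^2/V\}^{1+1/p}$ for all $V$ up to a constant multiple of $h$. In particular, farthest-point clustering without slack is inconsistent, even for a noiseless quadratic regression function. The result also yields the exact threshold on the slack penalty for consistency, and faster rates for covariates with a bounded density. The lower bound is topological and makes no assumption on the orientation of the cells.

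## 1 INTRODUCTION

Convex regression estimates a convex function from noisy values, usually by a maximum of affine functions (hyperplanes). Using one hyperplane per sample gives the Convex Nonparametric Least Squares (CNLS) estimator. A cheaper model is obtained by clustering the samples into $K$ cells and requiring the $k$-th hyperplane to attain the maximum on the $k$-th cell. Least squares then remains a quadratic program (Balázs et al., 2015, Section 4.4). Siahkamari et al. (2020, Appendix A6) suggested computing the cells by Farthest-Point Clustering (FPC), without an analysis.

Balázs (2022) obtained the first guarantee for such a method. He observed that the tangent hyperplanes of the regression function at the cell centers need not be feasible. His APCNLS estimator therefore allows every constraint to be violated by a common slack $V$, at the price $\beta V^2$.

The infeasibility of one candidate does not show that the unrelaxed class is too small. In one dimension it is not, since linear interpolation at the cell boundaries is always feasible. So does the estimator need the slack, or does only its analysis need it? And if the estimator does, how much?

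### 1.1 Contribution of the paper

Theorem 4.1 answers both questions. It determines, up to constant factors, the approximation error as a function of the slack on every regular partition, including those of FPC. For $d\ge2$ and cells of radius $h$, the error vanishes only if $V/h^2\to\infty$.

Theorem 4.2 gives the statistical consequences for covariates whose density is bounded above and below. For $\beta\ge1$ and $K$ up to order $n/\ln n$, the worst-case risk vanishes if and only if $\beta K^{-4/d}\to0$. The estimator without slack is therefore inconsistent. The theorem also shows that the APCNLS program with fewer cells has risk of exact order $n^{-12/(5d+12)}$, which improves its known bound $\tilde O(n^{-2/(d+2)})$ in this setting. Giving each sample its own slack improves the bound further to $O(n^{-3/(d+3)})$ (Section 4.3).

### 1.2 Related literature

The closest result I know is from finite element analysis. Choné and Le Meur (2001) showed that convex piecewise-linear functions on planar meshes fail to be dense among convex functions when the edge normals avoid an open set of directions, as they do for structured meshes. Remedies include higher-order elements (Wachsmuth, 2017) and adaptive anisotropic stencils (Mirebeau, 2016).

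That argument does not apply here. FPC gives no control over the directions of the cell boundaries, and the constraints hold only approximately and only at the samples. To my knowledge, non-density on *all* regular partitions is new even for $V=0$ and $d=2$.

The proof uses three classical tools: the lifting of Voronoi diagrams to a paraboloid (e.g., Aurenhammer, 1987), the Poincaré–Miranda theorem (e.g., Kulpa, 1997), and the volume computation behind the Steiner formula for Hessian measures (e.g., Colesanti and Hug, 2000). The exponent $1+1/p$ also governs the recovery of convex functions from tensor grids (Bonito et al., 2026). Lemma 4.3 obtains it by the same interpolation between $\mathcal L_1$ and $\mathcal L_\infty$.

On the statistical side, the minimax rate is $n^{-4/(d+4)}$. For $d\ge5$, CNLS has worst-case risk $n^{-2/d}$ up to logarithms (Kur et al., 2020), while Kur and Putterman (2022) attain the minimax rate up to logarithms in time $n^{O(d)}$. The rates below are not minimax, but they come from a single quadratic program with $O(nK+dK)$ constraints. Balázs (2026) matches the APCNLS rate with constraints imposed only at the cell centers. Tangent hyperplanes are feasible for that program, so the obstruction found here does not affect it.

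## 2 PROBLEM SETTING

Let $[n]\doteq\{1,\dots,n\}$, let $\|\cdot\|$ be the Euclidean norm, and let $\mathcal B(x,r)$ be the closed ball. The coordinates of $x$ are $x^{(j)}$ and the standard basis vectors are $e_j$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $d$ and on the parameters $M,\sigma,\kappa$ defined below.

### 2.1 Convex regression

Fix $d\ge2$ and $\mathcal X\doteq[0,1]^d$, and write $\|\cdot\|_p$ for the Lebesgue $\mathcal L_p$-norm of functions on $\mathcal X$. Let $\mathcal F$ be the class of convex $1$-Lipschitz functions on $\mathcal X$. Each is extended to $\mathbb R^d$ with the same properties.

The data are $y_i=f_*(x_i)+\varepsilon_i$ for $i\in[n]$, where $f_*\in\mathcal F$ and the pairs $(x_i,\varepsilon_i)$ are i.i.d. The covariate distribution $\mu$ has a density on $\mathcal X$ with values in $[1/M,M]$. The noise satisfies $\mathbb E[\varepsilon_i|x_i]=0$ and $\mathbb E[\varepsilon_i^2|x_i]\le\sigma^2$. The $\mathcal L_2(\mu)$-norm is $\|\cdot\|_\mu$, and $\|u\|_n^2\doteq\frac1n\sum_iu(x_i)^2$.

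### 2.2 Max-affine functions with slack

Let $\mathcal P=\{\mathcal C_1,\dots,\mathcal C_K\}$ be a partition of $[n]$ and let $V\ge0$. The class $\mathcal H(\mathcal P,V)$ consists of the functions $\max_{k\in[K]}\ell_k$, where the $\ell_k$ are affine and

$$\ell_k(x_i)\ge\ell_l(x_i)-V\qquad\text{for all }k,l\in[K],\ i\in\mathcal C_k.\tag{1}$$

### 2.3 Regular partitions

Let $h>0$ and $\kappa\in(0,1]$. Call $\mathcal P$ *$(h,\kappa)$-regular on* $D\subseteq\mathbb R^d$ if there are centers $z_k\in\{x_i:i\in\mathcal C_k\}$ such that

- **(R1)** $i\in\mathcal C_k$ implies $\|x_i-z_k\|\le h$;
- **(R2)** $\|x_i-z_k\|<\kappa h$ implies $i\in\mathcal C_k$;
- **(R3)** every ball $\mathcal B(x,\kappa h/16)$ with $x\in D$ contains a sample point.

The first two conditions say that the cells have comparable sizes and are not thin. The third says that they are well sampled. The cells need not be Voronoi cells.

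## 3 THE ALGORITHM

FPC (Gonzalez, 1985) starts from one sample point, chosen from the covariates alone, and repeatedly adds a sample point farthest from the current centers. After $K$ centers are chosen, every sample joins the cell of a nearest center.

Let $h$ be the largest distance from a sample to its center. The centers are pairwise at least $h$ apart, so (R1) and (R2) hold with $\kappa=1/2$. Lemma A.1 shows that (R3) holds with high probability, and that $h\asymp K^{-1/d}$.

Given this partition and a penalty $\beta\in[1,\infty]$, solve

$$\min_{\ell_1,\dots,\ell_K,V}\ \frac1n\sum_{k\in[K]}\sum_{i\in\mathcal C_k}|\ell_k(x_i)-y_i|^2+\beta V^2\quad\text{subject to (1) and }\max_{j,k}|\partial_j\ell_k|\le1,\tag{2}$$

and return $f_n\doteq\max_k\ell_k$. Denote the optimal slack by $V_n$.

This is the program of Balázs (2022), whose APCNLS estimator uses $\beta=d\ln n$ and a data-driven $K\le\lceil n^{d/(d+2)}\rceil$. The case $\beta=\infty$ means $V=0$, which is the estimator without slack.

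## 4 THEORETICAL GUARANTEES

The main result is deterministic.

**Theorem 4.1.** *For all $d\ge2$ and $\kappa\in(0,1]$ there is $c_0>0$ with the following property. If $\mathcal P$ is $(h,\kappa)$-regular on $\mathcal X$, $h\le c_0$ and $0\le V\le c_0h$, then for every $p\in[1,\infty]$,*

$$\sup_{f_*\in\mathcal F}\ \inf_{f\in\mathcal H(\mathcal P,V)}\|f-f_*\|_p\ \asymp\ \min\Big\{1,\frac{h^2}{V}\Big\}^{1+1/p}.$$

Here $h^2/0\doteq\infty$. A slack below $h^2$ is thus no better than none, and above that level the product of the slack and the uniform error has order $h^2$. The lower bound does not restrict the slopes, while the upper bound uses slopes of norm at most one.

Some condition on the cell shapes is unavoidable. Given finitely many max-affine functions, the common refinement of the partitions they induce admits all of them with $V=0$.

For the estimator, define the worst-case risk and the rate

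$$\mathcal R_n\doteq\sup_{f_*\in\mathcal F}\mathbb E\|f_n-f_*\|_\mu^2,\qquad R_{K,\beta}\doteq\min\{1,\beta K^{-4/d}\}^{3/5}.$$

**Theorem 4.2.** *There are $K_0,c_1>0$, depending only on $d,M,\sigma$, such that for all $K_0\le K\le c_1n/\ln n$ and $\beta\in[1,\infty]$,*

$$\mathcal R_n\lesssim R_{K,\beta}+\frac Kn,\qquad\text{and}\qquad\mathcal R_n\asymp R_{K,\beta}\quad\text{whenever }\frac Kn\le R_{K,\beta}.$$

*In particular, along any sequence of such parameters with $n\to\infty$, $\mathcal R_n\to0$ if and only if $\beta K^{-4/d}\to0$.*

The proof is in Appendix A. In place of $R_{K,\beta}$, the analysis of Balázs (2022) has the larger term $\beta K^{-2/d}$, although it needs no density assumption.

Choosing $\beta=1$ and $K=\lfloor n^{5d/(5d+12)}\rfloor$ gives

$$\mathcal R_n\asymp n^{-12/(5d+12)}.$$

This is faster than $n^{-2/(d+2)}$ for every $d$, and faster than the worst-case rate of CNLS for $d>12$.

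### 4.1 Proof of Theorem 4.1

#### The upper bound

For a convex $1$-Lipschitz function $f$ on $\mathbb R^d$, define

$$\delta_f(x,v)\doteq f(x+v)+f(x-v)-2f(x),\qquad\omega_f(x,t)\doteq\sup_{\|v\|\le t}\delta_f(x,v).$$

**Lemma 4.3.** *For all $t>0$ and $p\in[1,\infty]$, $\|\omega_f(\cdot,t)\|_p\lesssim t^{1+1/p}$. Every tangent hyperplane $\ell$ of $f$ at $z$ satisfies $0\le f(x)-\ell(x)\le\omega_f(x,2\|x-z\|)$.*

*Proof.* The function $\delta_f(x,\cdot)$ is convex, even and nonnegative. The ball $\mathcal B(0,t)$ lies in the convex hull of the points $\pm\sqrt d\,te_j$, so $\omega_f(x,t)\le\sum_j\delta_f(x,\sqrt d\,te_j)$. A univariate convex $1$-Lipschitz function $u$ satisfies

$$\int_{\mathbb R}\delta_u(s,t)\,ds=t^2\big(u'(\infty)-u'(-\infty)\big)\le2t^2.$$

Hence $\|\omega_f(\cdot,t)\|_1\le2d^2t^2$. Together with $\omega_f(x,t)\le2t$, this gives the first claim.

For the second claim, let $u(s)\doteq f(x+s(z-x))$. By convexity, $f(x)-\ell(x)\le u(0)+u(2)-2u(1)$. Subtracting a supporting line at $0$ changes no second difference, so assume $u\ge u(0)=0$. The bound is then at most $u(2)+u(-2)=\delta_f(x,2(z-x))$. □

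Fix a random vector $Z$ with a smooth even density supported in $\mathcal B(0,1)$, and let $f_w(x)\doteq\mathbb Ef_*(x+wZ)$. This function is convex and $1$-Lipschitz, its Hessian is $O(1/w)$, and $0\le f_w-f_*\le\omega_{f_*}(\cdot,w)$. Let $\bar\ell_k$ be its tangent at $z_k$. Whenever (R1) holds, there is a constant $C_0=C_0(d)\ge1$ such that

$$\bar\ell_l(x_i)\le f_w(x_i)\le\bar\ell_k(x_i)+C_0h^2/w\qquad\text{for all }k,l\in[K],\ i\in\mathcal C_k.\tag{3}$$

If $V\le h^2$, a constant function proves the upper bound. Otherwise take $w\doteq C_0h^2/V\ge h$, so that $\max_k\bar\ell_k\in\mathcal H(\mathcal P,V)$ by (3). Every point of $\mathcal X$ is within $2h$ of a center, so Lemma 4.3 gives

$$\big\|\max_k\bar\ell_k-f_*\big\|_p\le\|\omega_{f_*}(\cdot,w)\|_p+\|\omega_{f_w}(\cdot,4h)\|_p\lesssim w^{1+1/p}.$$

#### Two ridges cannot share a partition

A single ridge function is no obstruction, because the cells might be aligned with it. The lower bound uses two ridges meeting at a small angle. Set

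$$\Lambda\doteq\frac{40}\kappa,\qquad\theta\doteq\Lambda^{-3}(12\sqrt d)^{-d},\qquad\rho\doteq\frac\theta4,\qquad\epsilon\doteq\frac{\theta^2}{200},$$

and define the linear forms $\xi(x)\doteq x^{(1)}$ and $\zeta(x)\doteq x^{(1)}+\theta x^{(2)}$.

**Lemma 4.4.** *Let $\varphi(t)=|t|$ or $\varphi(t)=t^2/\rho$. Suppose that a partition $\mathcal P$ of finitely many points of $\mathbb R^d$ is $(h,\kappa)$-regular on $\mathcal B(0,3)$, with $h\le\epsilon$ and $V\le\epsilon h^2$. Then there are no $f,\hat f\in\mathcal H(\mathcal P,V)$ such that*

$$|f-\varphi\circ\xi|\le\epsilon\quad\text{and}\quad|\hat f-\varphi\circ\zeta|\le\epsilon\qquad\text{on }\mathcal B(0,2).$$

The proof adds the two systems of hyperplanes and examines the triangles formed by the slopes wherever three hyperplanes meet. Since the ridges are almost parallel, these triangles have little total area. Since the ridges cross and the cells are not thin, they must have a lot.

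*Proof.* Suppose that $f=\max_k\ell_k$ and $\hat f=\max_k\hat\ell_k$ are such functions, with both systems satisfying (1).

**Step 1: a paraboloid absorbs the slack.** Let $\lambda\doteq5\epsilon/\kappa^2$, and define the affine functions

$$P_k(x)\doteq\ell_k(x)+\lambda\big(z_k^\top x-\tfrac12\|z_k\|^2\big),\qquad Q_k(x)\doteq\hat\ell_k(x)+\lambda\big(z_k^\top x-\tfrac12\|z_k\|^2\big).$$

The added terms contribute $\frac\lambda2(\|x-z_l\|^2-\|x-z_k\|^2)$ to $P_k-P_l$, and $\lambda\kappa^2h^2/4>V$. Hence (1) gives

$$P_k(x_i)>P_l(x_i)\quad\text{if }i\in\mathcal C_k\text{ and }\|x_i-z_l\|^2-\|x_i-z_k\|^2\ge\kappa^2h^2/2.\tag{4}$$

The same holds for the $Q_k$. Let $A_k\doteq P_k+Q_k+\gamma_k$ with slope $a_k\doteq\nabla A_k$. The constants $\gamma_k$ are taken so small that the finitely many inequalities (4) also hold for the $A_k$.

They are also taken generic, so that any collection of the $A_k$ agreeing at some point has affinely independent slopes. This is possible because, for each affinely dependent collection, agreement at a point imposes a nontrivial linear equation on the intercepts.

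Define

$$r\doteq\frac{\kappa h}8,\qquad J\doteq\{k:\|z_k\|\le2\},\qquad F\doteq\max_{k\in J}A_k,\qquad I(x)\doteq\{k\in J:A_k(x)=F(x)\}.$$

Note that $\Lambda=5h/r$. The following two properties hold:

$$P_k>P_l,\quad Q_k>Q_l,\quad A_k>A_l\quad\text{on }\mathcal B(z_k,r),\qquad\text{for }k\in J,\ l\ne k;\tag{5}$$

$$\|x-z_k\|\le5h\qquad\text{for }\|x\|\le1,\ k\in I(x).\tag{6}$$

To prove (5), take a sample $x_i\in\mathcal B(z_k,2r)$. By (R2), $i\in\mathcal C_k$ and $\|x_i-z_l\|\ge\kappa h$, so (4) applies to it. An affine function that is nonpositive somewhere in $\mathcal B(z_k,r)$ is nonpositive on a ball of radius $r/2$ inside $\mathcal B(z_k,2r)$. That ball contains a sample by (R3). Applying this to $P_k-P_l$, $Q_k-Q_l$ and $A_k-A_l$ proves (5).

To prove (6), note that the convex set $\{A_k=F\}$ contains $x$ and $\mathcal B(z_k,r)$. It therefore contains $\mathcal B((x+z_k)/2,r/2)$, and with it a sample $x_i$. Let $i\in\mathcal C_l$. Then $\|z_l\|\le3/2+r/2+h\le2$, so $l\in J$. If $\|x-z_k\|>5h$, then $\|x_i-z_k\|\ge2h$ while $\|x_i-z_l\|\le h$. Now (4) gives $A_l(x_i)>A_k(x_i)=F(x_i)$, which is impossible.

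**Step 2: comparing two triangles.** Let $s_k\doteq(\partial_1P_k,\partial_1Q_k)\in\mathbb R^2$. For a triple $\tau\subseteq J$, define

$$T_\tau\doteq\operatorname{conv}\{a_k:k\in\tau\}\subset\mathbb R^d,\qquad S_\tau\doteq\operatorname{conv}\{s_k:k\in\tau\}\subset\mathbb R^2.$$

The claim is that

$$\operatorname{area}(S_\tau)\le\Lambda^3\operatorname{area}(T_\tau)\qquad\text{if }\tau=I(x)\text{ for some }\|x\|\le1.\tag{7}$$

For distinct $k,l\in\tau$, (5) says that $P_k-P_l$ is positive on $\mathcal B(z_k,r)$ and negative on $\mathcal B(z_l,r)$. Therefore

$$(\nabla P_k-\nabla P_l)^\top(z_k-z_l)\ge2r\|\nabla P_k-\nabla P_l\|.$$

Add the same inequality for $Q_k-Q_l$, and use $\|z_k-z_l\|\le10h$ from (6). This gives

$$\|s_k-s_l\|\le\|\nabla P_k-\nabla P_l\|+\|\nabla Q_k-\nabla Q_l\|\le\Lambda\|a_k-a_l\|.\tag{8}$$

Write $\tau=\{k,l,m\}$, where the largest angle $\alpha\ge\pi/3$ of $T_\tau$ is at $a_k$. Let $n_l$ and $n_m$ be the unit vectors along $a_k-a_l$ and $a_k-a_m$. The function $A_k-A_l$ vanishes at $x$ and is positive on $\mathcal B(z_k,r)$, so $n_l^\top(z_k-x)\ge r$. The same holds for $n_m$. By (6),

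$$2\cos(\alpha/2)=\|n_l+n_m\|\ge\frac{2r}{5h}=\frac2\Lambda.$$

Since $\sin(\alpha/2)\ge1/2$, it follows that $\sin\alpha\ge1/\Lambda$. Then (8) yields

$$\operatorname{area}(S_\tau)\le\tfrac12\Lambda^2\|a_k-a_l\|\,\|a_k-a_m\|\le\Lambda^3\operatorname{area}(T_\tau),$$

which is (7).

**Step 3: the slopes near the crossing.** Consider the region

$$\Pi\doteq\Big\{x:|\xi(x)|\le\rho,\ |\zeta(x)|\le\rho,\ |x^{(j)}|\le\tfrac1{2\sqrt d}\text{ for }j\ge3\Big\}.$$

Its points satisfy $|x^{(2)}|\le1/2$, so $\Pi\subseteq\mathcal B(0,1)$.

Let $x\in\Pi$, $k\in I(x)$ and $y=z_k\pm\frac\rho4e_j$. Since $z_k$ is a sample of its own cell, $\ell_k(z_k)\ge f(z_k)-V$. Also $\ell_k(y)\le f(y)$ and $V\le\epsilon$, so

$$\ell_k(y)-\ell_k(z_k)\le\varphi(\xi(y))-\varphi(\xi(z_k))+3\epsilon.$$

Thus $\partial_jP_k$ lies within $12\epsilon/\rho+2\lambda\le\theta$ of the interval between the backward and forward difference quotients of $\varphi\circ\xi$ at $z_k$, taken with step $\frac\rho4e_j$. The same holds for $\partial_jQ_k$ and $\varphi\circ\zeta$.

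By (6), the arguments of $\varphi$ in these quotients are within $10h+\rho/4\le\rho/2$ of $\xi(x)$ and $\zeta(x)$, respectively. Both choices of $\varphi$ are $3$-Lipschitz on $[-3\rho/2,3\rho/2]$. Both have slope at least $1$ on $[\rho/2,\infty)$ and at most $-1$ on $(-\infty,-\rho/2]$. Consequently, for all $x\in\Pi$ and $k\in I(x)$,

$$a_k\in[-8,8]\times[-5\theta,5\theta]^{d-1},\tag{9}$$

$$\pm s_k^{(1)}\ge\tfrac34\ \text{ if }\xi(x)=\pm\rho,\qquad\pm s_k^{(2)}\ge\tfrac34\ \text{ if }\zeta(x)=\pm\rho.\tag{10}$$

**Step 4: the triangles $T_\tau$ have little area.** For a triple $\tau$, let $E_\tau\doteq\{x\in\Pi:I(x)=\tau\}$. If nonempty, this is a convex subset of a $(d-2)$-dimensional flat orthogonal to $T_\tau$. Denote its $(d-2)$-dimensional volume by $|E_\tau|$, which means its cardinality when $d=2$. By orthogonality, the set $E_\tau+T_\tau/\theta$ has volume $|E_\tau|\operatorname{area}(T_\tau)/\theta^2$.

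These sets are pairwise disjoint. Indeed, suppose that $x+a/\theta=x'+a'/\theta$, where $a$ and $a'$ are subgradients of $F$ at $x$ and $x'$. Then

$$0\le(a-a')^\top(x-x')=-\theta\|x-x'\|^2,$$

so $x=x'$, and $x$ determines $\tau$.

By (9), all these sets lie in $[-9/\theta,9/\theta]\times[-6,6]^{d-1}$. Comparing volumes gives

$$\sum_\tau|E_\tau|\operatorname{area}(T_\tau)\le18\cdot12^{d-1}\,\theta.\tag{11}$$

**Step 5: the triangles $S_\tau$ cover a square.** Fixing $x^{(3)},\dots,x^{(d)}$ cuts out a slice of $\Pi$, which is the square $[-\rho,\rho]^2$ in the coordinates $(\xi,\zeta)$. For $\eta>0$, define a continuous map on the slice by

$$G_\eta(x)\doteq\frac{\sum_{k\in J}(A_k(x)-F(x)+\eta)_+\,s_k}{\sum_{k\in J}(A_k(x)-F(x)+\eta)_+}.$$

If $A_k<F$ on an entire side of the square, then by compactness $k$ has zero weight on that side for small $\eta$. Hence $G_\eta$ inherits the inequalities (10) on the four sides.

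The Poincaré–Miranda theorem states that a continuous map from a square to $\mathbb R^2$ has a zero if, for $j=1,2$, its $j$-th component has opposite signs on the two sides where the $j$-th coordinate is extreme. So for each $s\in[-\frac12,\frac12]^2$ there is a point $x_\eta$ in the slice with $G_\eta(x_\eta)=s$.

Let $x$ be a limit of $x_\eta$ along a sequence $\eta\to0$. Indices outside $I(x)$ eventually have zero weight, so $s\in\operatorname{conv}\{s_k:k\in I(x)\}$.

By genericity, the points with $|I(x)|\ge4$ lie in finitely many flats of codimension at least three, which almost every slice avoids. (For $d=2$ there are no such points.) Index sets of size at most two cover only a null set of values $s$. Thus, for almost every slice, the triangles $S_\tau$ for which $E_\tau$ meets the slice have total area at least one.

Integrate over $x^{(3)},\dots,x^{(d)}$. Projecting $E_\tau$ onto these coordinates does not increase its volume, so (7) and (11) give

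$$d^{-(d-2)/2}\le\sum_\tau|E_\tau|\operatorname{area}(S_\tau)\le18\cdot12^{d-1}\Lambda^3\theta=\tfrac32\,d^{-d/2}.$$

This says that $d\le3/2$, a contradiction. □

#### The lower bound

Lemma 4.4 has an integral form. Under its hypotheses, all $f,\hat f\in\mathcal H(\mathcal P,V)$ satisfy

$$\int_{\mathcal B(0,3)}|f-\varphi\circ\xi|+|\hat f-\varphi\circ\zeta|\ \gtrsim\ 1.\tag{12}$$

Otherwise, a sequence of counterexamples would converge in $\mathcal L_1$, and along a subsequence almost everywhere. Convex functions converging on a dense subset of an open ball converge uniformly on its compact subsets (Rockafellar, 1970, Theorem 10.8). This would contradict Lemma 4.4.

For $y\in\mathcal X$, define two members of $\mathcal F$ by

$$u_y(x)\doteq\tfrac12|\xi(x-y)|,\qquad\hat u_y(x)\doteq\tfrac12|\zeta(x-y)|.$$

**Lemma 4.5.** *Let $\mathcal P$ be $(h,\kappa)$-regular on $\mathcal X$, and suppose that*

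$$h/\epsilon\le w\le1/12,\qquad2Vw\le\epsilon h^2.\tag{13}$$

*Then for all $y\in[\frac14,\frac34]^d$, $f,\hat f\in\mathcal H(\mathcal P,V)$ and $p\in[1,\infty)$,*

$$\int_{\mathcal B(y,3w)}|f-u_y|^p+|\hat f-\hat u_y|^p\ \ge\ c^pw^{d+p},$$

*where $c>0$ depends only on $d$ and $\kappa$.*

*Proof.* The ball $\mathcal B(y,3w)$ lies in $\mathcal X$. Change variables to $(x-y)/w$ and multiply all functions by $2/w$. The radius becomes $h/w$, the slack becomes $2V/w$, and the targets become $|\xi|$ and $|\zeta|$. By (13), inequality (12) applies and gives the case $p=1$. Hölder's inequality gives the others. □

For $0<w\le1/12$, let $\mathcal Y_w$ be the set of points of $[\frac14,\frac34]^d$ of the form

$$(\tfrac12,\dots,\tfrac12)+8w\,(m_1,\ m_2/\theta,\ m_3,\dots,m_d),\qquad m\in\mathbb Z^d.$$

There are $\gtrsim w^{-d}$ of them, and the balls $\mathcal B(y,3w)$ around them are disjoint. On $\mathcal Y_w$, each of $\xi$ and $\zeta$ takes values in an arithmetic progression with step $8w$. Hence the family $\mathcal U_w\doteq\{u_y,\hat u_y:y\in\mathcal Y_w\}$ has only $O(1/w)$ distinct members.

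Take $w\doteq\min\{1/12,\epsilon h^2/(2V)\}$, which satisfies (13) when $c_0=\epsilon^2/12$. Choose any $f_u\in\mathcal H(\mathcal P,V)$ for each $u\in\mathcal U_w$. Summing Lemma 4.5 over $\mathcal Y_w$ gives

$$\sum_{u\in\mathcal U_w}\|f_u-u\|_p^p\ \gtrsim\ c^pw^p.\tag{14}$$

Some $u\in\mathcal U_w$ therefore has $\|f_u-u\|_p\gtrsim w^{1+1/p}$. For $p=\infty$, Lemma 4.5 with $p=1$ at a single point $y$ gives an error $\gtrsim w$. This completes the proof of Theorem 4.1. □

### 4.2 Smooth regression functions

The failure without slack is not caused by kinks. Consider the quadratics $q\doteq\xi^2/4$ and $\hat q\doteq\zeta^2/4$, both of which belong to $\mathcal F$.

**Corollary 4.6.** *There is $c=c(d,\kappa)>0$ such that, if $\mathcal P$ is $(h,\kappa)$-regular on $\mathcal X$ with $h\le c$ and $V\le ch^2$, then*

$$\inf_{f\in\mathcal H(\mathcal P,V)}\|f-q\|_1+\inf_{f\in\mathcal H(\mathcal P,V)}\|f-\hat q\|_1\ge c.$$

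*Proof.* Map the ball of radius $1/4$ around the center of $\mathcal X$ onto $\mathcal B(0,3)$ by a translation and a dilation. Up to affine terms and a common positive factor, $q$ and $\hat q$ become $\xi^2/\rho$ and $\zeta^2/\rho$. Adding the same affine function to all hyperplanes preserves (1), and a positive factor only rescales $V$. Now apply (12). □

Combine this with Lemma A.1. For any rule that selects $K\in[K_0,c_1n/\ln n]$ from the covariates, FPC without slack is inconsistent for at least one of these two fixed quadratics. This holds for noiseless responses and for every method of fitting the hyperplanes.

The corollary also shows that the slack of order $h^2$, which Balázs (2022, Section 4.2) uses for smooth regression functions, cannot be reduced in order.

### 4.3 Separate slack variables

The exponent in Theorem 4.2 comes from balancing the squared error $w^3$ against the penalty $\beta(h^2/w)^2$. The penalty charges the largest violation, although few samples need that much slack. This suggests replacing $V$ by $V_i$ in the constraints (1) of sample $i$, and replacing $\beta V^2$ by $\frac1n\sum_iV_i^2$ in (2). The result is again a quadratic program, with the same number of constraints.

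**Proposition 4.7.** *For every $K\le n$, the modified estimator satisfies $\mathcal R_n\lesssim K^{-3/d}+K/n$. In particular, $K=\lceil n^{d/(d+3)}\rceil$ gives $\mathcal R_n\lesssim n^{-3/(d+3)}$.*

The proof is in Appendix A.1. This rate is faster than the worst-case rate of CNLS for $d>6$. With the same $K$, Theorem 4.2 shows that the single-slack program has risk $\gtrsim n^{-12/(5d+15)}$ for every $\beta\ge1$ and large $n$. The gap between the two programs is therefore real.

## 5 CONCLUSIONS

The slack in partitioning max-affine regression is necessary in every dimension $d\ge2$. On a regular partition it must exceed the order $h^2$, and beyond that level it buys uniform accuracy $h^2/V$. The reason is that cells which are not thin cannot support two ridges crossing at a small angle.

Three questions remain. The lower bound stops at $K\asymp n/\ln n$, whereas $K=n$ gives the consistent CNLS estimator, so the transition between them is not located. The risk is determined exactly only when $K/n\le R_{K,\beta}$. Finally, the constants in the lower bounds decay quickly with $d$, so the results do not quantify the effect at moderate sample sizes.

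## A Detailed proof of Theorem 4.2

**Lemma A.1.** *The FPC radius always satisfies $h\le H$ for a nonrandom $H\asymp K^{-1/d}$. If $c_1$ is small enough, then with probability at least $1-1/n$, simultaneously for all $K\le c_1n/\ln n$, the FPC partition is $(h,1/2)$-regular on $\mathcal X$ and $h\asymp K^{-1/d}$.*

*Proof.* The $K$ centers are $h$-separated and $h\le\sqrt d$, so a volume comparison gives the first claim.

Divide $\mathcal X$ into equal subcubes whose volume is at least $2M\ln(n)/n$ and of that order. By a union bound, all of them contain a sample with probability at least $1-1/n$. On this event, every point of $\mathcal X$ is within $\delta\lesssim(\ln(n)/n)^{1/d}$ of a sample.

Then $K$ balls of radius $h+\delta$ cover $\mathcal X$, so $h+\delta\gtrsim K^{-1/d}$. For small $c_1$ this implies $h\gtrsim K^{-1/d}$ and $\delta\le h/32$, which is (R3). Conditions (R1) and (R2) were checked in Section 3. □

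The next lemma is a standard passage from the empirical norm to the population norm.

**Lemma A.2.** *Let $f_n$ be any data-dependent convex $\sqrt d$-Lipschitz function. Then for every $K\ge1$,*

$$\mathbb E\|f_n-f_*\|_\mu^2\lesssim\mathbb E\|f_n-f_*\|_n^2+K^{-4/d}+K/n.$$

*Proof.* Consider the differences $u=f-f_*$ with $f$ convex and $\sqrt d$-Lipschitz. Each varies by at most $2d$ on $\mathcal X$. If $\|u\|_\infty>4d$, then $|u|\ge\|u\|_\infty/2$ everywhere, so $\|u\|_\mu^2\le4\|u\|_n^2$.

Uniformly bounded and uniformly Lipschitz convex functions on $\mathcal X$ have sup-norm $\eta$-covers of log-cardinality $O(\eta^{-d/2})$ (Bronshtein, 1976). The remaining differences therefore have a $K^{-2/d}$-cover $\mathcal N$ with $\ln|\mathcal N|\lesssim K$, whose elements are bounded by $4d$.

Let $B\doteq16d^2$. Since $e^{-t}\le1-t/2$ on $[0,1]$, every $u\in\mathcal N$ satisfies

$$\mathbb E\exp\Big(\frac n{2B}\big(\|u\|_\mu^2-2\|u\|_n^2\big)\Big)\le1.$$

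By Jensen's inequality,

$$\mathbb E\max_{u\in\mathcal N}\big(\|u\|_\mu^2-2\|u\|_n^2\big)_+\le\frac{2B\ln(1+|\mathcal N|)}n\lesssim\frac Kn.$$

Approximating $f_n-f_*$ by an element of $\mathcal N$ proves the claim. □

### A.1 The upper bounds

Let $g_n$ be the cellwise fit of (2), whose value at sample $i\in\mathcal C_k$ is $\ell_k(x_i)$. Cellwise affine vectors form a subspace of $\mathbb R^n$ that has dimension at most $(d+1)K$ and depends only on the covariates. The orthogonal projection $\bar\varepsilon$ of the noise onto this subspace therefore satisfies $\mathbb E\|\bar\varepsilon\|_n^2\le\sigma^2(d+1)K/n$.

Compare the solution with any feasible point, with cellwise fit $\bar g$ and slack $\bar V$. Optimality gives

$$\|g_n-f_*\|_n^2+\beta V_n^2\le\|\bar g-f_*\|_n^2+\beta\bar V^2+2\|\bar\varepsilon\|_n\|g_n-\bar g\|_n.$$

By the triangle inequality and Young's inequality,

$$\tfrac12\|g_n-f_*\|_n^2+\beta V_n^2\le2\|\bar g-f_*\|_n^2+\beta\bar V^2+3\|\bar\varepsilon\|_n^2.\tag{15}$$

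Let $w_0\doteq R_{K,\beta}^{1/3}$, and note that $w_0\ge K^{-4/(5d)}$ because $\beta\ge1$. If $w_0=1$, take the constant $\bar g=f_*(0)$ and $\bar V=0$.

Otherwise $w_0^5=\beta K^{-4/d}$, and we take the tangents of $f_{w_0}$ at the centers. By (3), they are feasible with $\bar V=C_0H^2/w_0$, so $\beta\bar V^2\lesssim w_0^3$. At every sample,

$$|\bar g(x_i)-f_*(x_i)|\le\omega_{f_*}(x_i,w_0)+\omega_{f_{w_0}}(x_i,2H).$$

The right side is a nonrandom function of $x_i$. Lemma 4.3 and the density bound therefore give $\mathbb E\|\bar g-f_*\|_n^2\lesssim w_0^3$.

In both cases, (15) yields

$$\mathbb E\|g_n-f_*\|_n^2+\beta\,\mathbb EV_n^2\lesssim R_{K,\beta}+K/n,\tag{16}$$

with the convention $\infty\cdot0=0$. The constraints give $\|f_n-g_n\|_n\le V_n$. Since $\beta\ge1$ and $K^{-4/d}\le R_{K,\beta}$, Lemma A.2 proves the upper bound of Theorem 4.2.

For Proposition 4.7, inequality (15) holds with the new penalty on both sides, and that penalty bounds $\|f_n-g_n\|_n^2$. Compare with the tangents of $f_*$ at the centers. By Lemma 4.3, they are feasible with $\bar V_i=\omega_{f_*}(x_i,2H)$, and this quantity also bounds $|\bar g(x_i)-f_*(x_i)|$. Its expected square is $\lesssim K^{-3/d}$. Lemma A.2 completes the proof. □

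### A.2 The lower bound

Assume $K/n\le R_{K,\beta}=w_0^3$. Since $\beta\ge w_0^5K^{4/d}$, inequality (16) gives $\mathbb EV_n^2\lesssim K^{-4/d}/w_0^2$. By Markov's inequality, there is a nonrandom $V_0\asymp K^{-2/d}/w_0$ such that

$$\mathbb P\{V_n\le V_0\}\ge7/8\qquad\text{for every }f_*\in\mathcal F.$$

Set $w\doteq cw_0$. On the event of Lemma A.1, a small enough constant $c$ ensures $w\le1/12$ and $2V_0w\le\epsilon h^2$. Also $h/w\lesssim K^{-1/(5d)}$, so $h\le\epsilon w$ once $K_0$ is large. Thus (13) holds with slack $V_0$.

For each $u$ in the nonrandom family $\mathcal U_w$, let $f_u$ be the estimate computed from the responses $u(x_i)+\varepsilon_i$. All these estimates use the same covariates, and hence the same partition.

Fix $y\in\mathcal Y_w$. With probability at least $1/2$, the event of Lemma A.1 holds and both $f_{u_y}$ and $f_{\hat u_y}$ belong to $\mathcal H(\mathcal P,V_0)$. Lemma 4.5 then gives

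$$\mathbb E\int_{\mathcal B(y,3w)}|f_{u_y}-u_y|^2+|f_{\hat u_y}-\hat u_y|^2\ \gtrsim\ w^{d+2}.$$

Sum over $y$ as in (14), divide by $|\mathcal U_w|\lesssim1/w$, and use the lower bound on the density. This gives

$$\mathcal R_n\ge\max_{u\in\mathcal U_w}\mathbb E\|f_u-u\|_\mu^2\gtrsim w^3\asymp R_{K,\beta}.$$

Finally, $K/n\to0$ throughout the range of the theorem. If $\beta K^{-4/d}\to0$, the upper bound vanishes. Otherwise $R_{K,\beta}$ stays bounded away from zero along a subsequence, where eventually $K/n\le R_{K,\beta}$ and the lower bound applies. □
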